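\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The pigeonhole principle gives second order conservative Maltsev languages a majority polymorphism.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
Vodolazskiy showed that an explicit formula turns every Maltsev polymorphism of a second order conservative language into a majority polymorphism.
This note gives a simpler proof, with the same formula, by the pigeonhole principle.
\end{abstract}

\section{Introduction}

The complexity of a constraint satisfaction problem over a finite domain is governed by the polymorphisms of its language \cite{bjk}.
A majority polymorphism guarantees a polynomial time algorithm \cite{jcc}, and so does a Maltsev polymorphism \cite{bd}.
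Vodolazskiy \cite{vod} proved that for conservative languages with only unary and binary constraints the second case is contained in the first:
each Maltsev polymorphism $p$ has an explicit ``derivative'' $p'$, which is a majority polymorphism.
His proof goes through a table of the nine values that $p$ can take on three pairs.
We replace the table with one observation about single elements: the value of $p'$ always agrees with at least two of three fixed terms in $p$.
Two coordinates cannot rule out three terms, so $p'$ preserves every binary relation that $p$ does.

The closest earlier argument is that of \cite{vod}.
The derivative and the routine Lemmas \ref{conservative} and \ref{majority}, reproved below, come from there, and the two compound terms that we use occur in one row of its table.
What we add is that these terms serve in all cases and can be checked one coordinate at a time, with no reference to a relation.
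The counting step is the familiar reason why the Boolean majority operator preserves all binary Boolean relations, and is in the spirit of the interpolation theorem of Baker and Pixley \cite{bp}.
Earlier, Kazda obtained a majority polymorphism for every Maltsev digraph by induction on quotient digraphs \cite{kazdaDigraphs}.
In our setting the existence of some majority polymorphism can also be deduced from his theorem on binary conservative structures \cite{kazdaBinary} and the theory of congruence permutable varieties, but that route is longer and does not give the formula.
The proof below relies on none of the cited results.

\section{Main definitions}

Fix a finite set $X$. An operator is a map $X^3 \rightarrow X$, and it acts on tuples coordinate by coordinate.
We write constraints as relations: a function $f:X^k \rightarrow \{0,1\}$ of \cite{vod} corresponds to the relation $f^{-1}(1) \subseteq X^k$.

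\begin{definition}
A second order language is a set $\Gamma$ of relations $R \subseteq X^k$ with $k \in \{1,2\}$.
It is conservative if every subset of $X$ belongs to it.
\end{definition}

\begin{definition}
An operator $p$ is
\begin{itemize}
	\item conservative if $p(x,y,z) \in \{x,y,z\}$,
	\item Maltsev if $p(x,x,y) = p(y,x,x) = y$,
	\item a majority operator if $p(x,x,y) = p(x,y,x) = p(y,x,x) = x$,
\end{itemize}
in each case for all $x,y,z \in X$.
\end{definition}

\begin{definition}
A polymorphism of $\Gamma$ is an operator $p$ such that $p(\overline{x},\overline{y},\overline{z}) \in R$ whenever $R \in \Gamma$ and $\overline{x},\overline{y},\overline{z} \in R$.
\end{definition}

\section{The result}

\begin{lemma}\label{conservative}
Every polymorphism $p$ of a conservative language is conservative.
\end{lemma}
\begin{proof}
The unary relation $\{x,y,z\}$ belongs to the language, so it contains $p(x,y,z)$.
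\end{proof}

\begin{definition}
The derivative of an operator $p$ is the operator $p'$ with $p'(x,y,z) = z$ when $p(x,y,z) = x$, and $p'(x,y,z) = x$ otherwise.
\end{definition}

\begin{lemma}\label{majority}
If $p$ is Maltsev, then $p'$ is a majority operator.
\end{lemma}
\begin{proof}
Both branches of the definition give $p'(x,y,x) = x$.
For $y \neq x$, the equalities $p(x,x,y) = p(y,x,x) = y$ give $p'(x,x,y) = p'(y,x,x) = x$.
\end{proof}

\begin{lemma}\label{vote}
Let $p$ be a conservative Maltsev operator. For $x,y,z \in X$ put
$$t = p(x,y,z), \qquad u = p(x,t,z), \qquad v = p(x,t,u).$$
Then at least two entries of $(x,u,v)$ are equal to $p'(x,y,z)$.
\end{lemma}
\begin{proof}
If $t = x$, then $p'(x,y,z) = z$, and $v = u = z$ by the Maltsev identities.

Otherwise $p'(x,y,z) = x$ and $t \in \{y,z\}$.
If $t = z$, then $u = p(x,z,z) = x$.
If $t = y$, then $u = p(x,y,z) = t$, and so $v = p(x,t,t) = x$.
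\end{proof}

\begin{theorem}[Vodolazskiy \cite{vod}]
If $p$ is a Maltsev polymorphism of a second order conservative language $\Gamma$, then its derivative $p'$ is a majority polymorphism of $\Gamma$.
\end{theorem}
\begin{proof}
By Lemmas \ref{conservative} and \ref{majority}, $p$ is conservative and $p'$ is a majority operator.
Let $R \in \Gamma$ and $\overline{x},\overline{y},\overline{z} \in R$. As $p$ is a polymorphism, $R$ also contains
$$\overline{t} = p(\overline{x},\overline{y},\overline{z}), \qquad
  \overline{u} = p(\overline{x},\overline{t},\overline{z}), \qquad
  \overline{v} = p(\overline{x},\overline{t},\overline{u}).$$
By Lemma \ref{vote}, in each coordinate at most one of the three tuples $\overline{x},\overline{u},\overline{v}$ differs from $p'(\overline{x},\overline{y},\overline{z})$.
There are at most two coordinates, so one of the three tuples is equal to $p'(\overline{x},\overline{y},\overline{z})$.
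Hence $p'(\overline{x},\overline{y},\overline{z}) \in R$.
\end{proof}

\end{document}
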